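# Narrow virtual time horizons force large update fluctuations in conservative parallel simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generic conservative algorithm, with exponential time increments, on an arbitrary fixed connected network of $L$ processors. Each processor carries $N$ sites, has at most $\Delta$ neighbors, and keeps its pending event while it is blocked. For a ring, simulations and approximate counting give a standard deviation $\sigma(u)$ of the utilization of order $L^{-1/2}$. We prove that, for bounded $N$ and $\Delta$, no network combines this law with a bounded width of the virtual time horizon. More precisely, let $w$ be the steady-state root-mean-square width and let $B=N\Delta(w+\ln L)$. There is an absolute constant $C$ such that
$$\sigma(u)\ge \exp\big[-C(\ln L)^{2/3}(\ln B)^{1/3}\big]\qquad\text{whenever }B\le L^{1/C^3}.$$
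For bounded $N$ and $\Delta$, any power-law decay of $\sigma(u)$ therefore forces a power-law growth of the width. If $N$, $\Delta$ and the diameter are at most $L^{o(1)}$, as in small-world networks with fixed dependences, the number of working processors has standard deviation $L^{1-o(1)}$. The square-root law also fails on lattices of sufficiently high dimension.

## I. INTRODUCTION

A parallel discrete event simulation divides an asynchronous system among $L$ processing elements (PEs), each with its own local virtual time. In a conservative algorithm [1,2], a PE executes an event only when the neighbors on which that event depends have no earlier events left. Korniss *et al.* [3] proposed to treat the set of local times, the simulated time horizon (STH), as a growing surface. Its velocity is the utilization $u$, the fraction of PEs that work in a given step. Its width measures how far the PEs drift apart, and so how much data must be stored before a measurement can be completed.

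For a ring, the simulations of Ref. [3] show a Gaussian distribution of $u$ with standard deviation proportional to $L^{-1/2}$. Kolakowska, Novotny and Rikvold [4] counted surface configurations with the correlations neglected. They obtained an explicit update distribution, with
$$\sigma(u)=\frac{\sqrt{L-1}}{4L}. \tag{1}$$
The ring thus appears to deliver a steady speed-up, but the width of its STH is observed to grow as $L^{1/2}$.

The accepted remedy is to change the communication topology. When random long-range links are added, the measured width stays bounded and the mean utilization stays positive [5–7]. A scheme with these two properties is called fully scalable. Its STH has been described by a relaxational equation with a finite correlation length [5,6]. This suggests that the updates are only weakly dependent, and that an analog of Eq. (1) holds here too. One may then hope for a network that is both well synchronized and steady in its output.

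We show that no such network exists, as long as the dependences are fixed in the sense of Sec. II and the degree and the load per PE are bounded. Under these conditions a bounded width makes $\sigma(u)$ larger than every negative power of $L$. No symmetry or other structure of the network is assumed.

The closest rigorous work concerns ballistic deposition, to which the algorithm is equivalent. Atar, Athreya and Kang [8] bounded the growth rate on a ring. Braun [9] treated general finite graphs and proved a central limit theorem in time, with a positive variance unless the graph is complete. That theorem does not say how the variance depends on the size of the graph. Lower bounds on fluctuations in growth models are commonly obtained by perturbing the noise [10,11]. A perturbation spread over all PEs detects fluctuations of order $L^{-1/2}$, so we perturb only along a critical path of the computation. The physical precedent for our result is the work of Brunet, Derrida and co-workers [12,13] on fronts with many particles, whose fluctuations decay only logarithmically with the particle number. It rests on a soluble model and on a phenomenological theory.

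Section II defines the model. The fluctuation bound is stated and derived in Sec. III, with two steps deferred to the appendices. Section IV applies it to particular networks, and Sec. V discusses its scope.

## II. MODEL OF CONSERVATIVE UPDATES ON A NETWORK

The PEs are the vertices of a connected graph with $L\ge3$ vertices and maximum degree $\Delta$. Let $U_k$ consist of PE $k$ and its neighbors. Each PE carries $N$ sites. A site $x$ on PE $k$ has a fixed list $S(x)$ of neighbors of $k$, which is empty for an interior site. Every neighbor of $k$ appears on the list of at least one site of $k$.

After step $t$, PE $k$ holds a local time $\tau_k(t)$ and a selected site $x$. It updates at step $t+1$ if
$$\tau_k(t)\le\tau_j(t)\quad\text{for all }j\in S(x). \tag{2}$$
It then adds an independent exponential variable of mean one to $\tau_k$, and selects a new site uniformly. A blocked PE keeps its local time and its site. Initially the local times are independent exponentials and the sites are uniform, as they are one step after a flat start. For $N=1$ the rule says that exactly the local minima of the STH advance.

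Let $p(t)$ be the number of updates at step $t$, let $u(t)=p(t)/L$, and let $\bar\tau$ be the mean of the local times. Angular brackets denote long-run time averages. We define
$$w^2=\Big\langle\frac1L\sum_k(\tau_k-\bar\tau)^2\Big\rangle,\qquad
\sigma_\ell^2=\Big\langle\Big(\sum_{i=1}^{\ell}u(t+i)-\ell\langle u\rangle\Big)^2\Big\rangle. \tag{3}$$
Then $\sigma(u)=\sigma_1$, and the triangle inequality gives $\sigma_\ell\le\ell\,\sigma(u)$.

It is convenient to generate all the randomness in advance. Give each site an independent Poisson process of rate $1/N$ on the virtual time axis, and call its points *events*. The events on PE $k$ supply its successive local times and sites. The *predecessors* of an event at site $x$ on PE $k$ are the latest earlier events on $k$ and on each PE in $S(x)$. The *level* of an event is the step at which it is executed. By Eq. (2), the level is one plus the largest level of a predecessor. This is the ballistic deposition rule.

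To describe the steady state, extend the Poisson processes to the whole real line. Fix a walk on the graph that visits every PE and then visits every PE again. Almost surely there are stretches of time, arbitrarily far in both directions, in which the successive events of the whole system follow this walk, each having the previous one as a predecessor. The event between the two parts of such a stretch descends from all earlier events, and all later events descend from it. Later levels, measured from its own, therefore do not depend on earlier events.

This defines all level differences as stationary functions of the Poisson processes. After the first such stretch they agree with those of the actual run. By the ergodic theorem, the time averages used below exist and are deterministic.

Let $H_k(s)$ be the level of the latest event on PE $k$ up to virtual time $s$. Then
$$\tau_k(t)\le s\iff H_k(s)>t. \tag{4}$$
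All the $H_k$ grow at a common rate $\lambda$, and in the stationary picture $\mathbb E[H_k(s)-H_k(0)]=\lambda s$. Each PE has events at rate one, so $\langle u\rangle=1/\lambda$. The expected number of predecessor chains of $\ell$ events in $(0,s]$ is at most $L[(\Delta+1)s]^\ell/\ell!$. As in Refs. [8,9], this gives
$$1\le\lambda\le e(\Delta+1). \tag{5}$$

## III. STEADY-STATE UPDATE STATISTICS FOR A GENERAL TOPOLOGY

### A. The fluctuation bound

**Theorem.** *There is an absolute constant $C$ with the following property. For any network of Sec. II, put*
$$B=N\Delta(w+\ln L),\qquad \Lambda=(\ln L)^{2/3}(\ln B)^{1/3}.$$
*If $B\le L^{1/C^3}$, then $\sigma_\ell\ge1$ for some $\ell\le e^{C\Lambda}$. In particular,*
$$\sigma(u)\ge e^{-C\Lambda}. \tag{6}$$

Some restriction on $B$ is necessary. On a complete graph with $N=1$ exactly one PE works at each step, and $\sigma(u)=0$.

We first show that a narrow STH with a steady utilization has nearly deterministic levels. The rest of the proof shows that the levels cannot be nearly deterministic.

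**Lemma 1.** *For $s>0$ and $\ell=\lceil\lambda s\rceil$,*
$$\frac1L\sum_k\mathbb E\big|H_k(s)-H_k(0)-\lambda s\big|\le 2+2\lambda\Big(2w+\sigma_\ell+\sqrt{\ell/L}\Big). \tag{7}$$

*Proof.* The quantities $\bar\tau(t+1)-\bar\tau(t)-u(t+1)$ are martingale differences with variance at most $1/L$. By Fatou's lemma, a sum of $\ell$ consecutive ones has time-averaged square at most $\ell/L$. Hence
$$\frac1L\sum_k\big\langle|\tau_k(t+\ell)-\tau_k(t)-\ell/\lambda|\big\rangle\le 2w+\sigma_\ell+\sqrt{\ell/L}. \tag{8}$$
By Eq. (4), $(H_k(z+s)-H_k(z)-\ell)_+$ is the number of integers $t$ with $z<\tau_k(t)$ and $\tau_k(t+\ell)\le z+s$. Averaging over $z$ gives
$$\mathbb E\big(H_k(s)-H_k(0)-\ell\big)_+=\lambda\big\langle\big(s-\tau_k(t+\ell)+\tau_k(t)\big)_+\big\rangle .$$
Since $s\le\ell/\lambda$, the average of the right side over $k$ is at most $\lambda$ times the bound in Eq. (8). Finally, $\ell-\lambda s\le1$, and a variable $Y$ of mean zero satisfies $\mathbb E|Y|=2\mathbb EY_+$. ∎

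### B. The critical path

Call an event at site $x$ on PE $k$ a *repeat* if the latest earlier event on $U_k$ is also at site $x$. Call every other event a *head*. A head $v$, at site $x$ and time $s_v$, starts a run that consists of itself and $m_v\ge0$ repeats. The run is closed at the time $s_v^+$ of the first later event on $U_k$ at a site other than $x$. That event is the next head on $U_k$. Thus $g_v=(s_v^+-s_v)/N$ is determined by the heads alone.

**Lemma 2.** *Given all the heads, the $m_v$ are independent Poisson variables with means $g_v$.*

*Proof.* An added event is a repeat exactly when it lies at the site of a head $v$ and in the interval $(s_v,s_v^+)$. Adding it changes the status of no other event. Indeed, any two events at another site of $U_k$ that it separates are already separated by $v$.

The Mecke formula [14] states that a Poisson process $\Pi$ satisfies $\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus z)=\int\mathbb EF(z,\Pi)\,dz$ for $F\ge0$, where $dz$ is its intensity. Applied to the repeats, it gives
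$$\mathbb E\sum_v m_vF(v,\text{heads},m-\mathbf 1_v)=\mathbb E\sum_v g_vF(v,\text{heads},m).$$
So, given the heads and all the other counts, the law $q$ of $m_v$ satisfies $(i+1)q(i+1)=g_vq(i)$. It is the Poisson law, whatever the other counts are. ∎

We refer to the $m_v$ as weights. Let $h(v)$ be the level of the last event in the run of $v$. Then
$$h(v)=1+m_v+\max_{v'}h(v'), \tag{9}$$
where $v'$ ranges over the latest earlier heads on $k$ and on the PEs in $S(x)$. The maximizer is the *parent* of $v$. Ties are broken by a fixed ordering of the PEs.

Fix a large integer $R$. Independently of the events, choose a tag $(k_*,s_*)$, with $k_*$ a uniform PE and $s_*$ uniform on $[R,3R]$. Let $v_1$ be the latest head on $k_*$ before $s_*$, and $v_0$ the latest before time $0$. The *critical path* $\gamma$ consists of $v_1$, its parent, the parent of that head, and so on. A configuration $\omega$ consists of the heads, the tag and the weights. We denote its law by $P$.

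For $s\le R$ let $\gamma_s$ be the latest head of $\gamma$ up to time $s$. It is also the latest head on its own PE at that time. Given the heads, it therefore has at most $L$ possible values. Define the *state*
$$\xi_s=\big(\text{all heads},\ \text{tag},\ (m_v)_{s_v\le s},\ \gamma_s\big).$$
It determines the path up to time $s$, and hence all earlier states.

Let $Q$ be the product law of the weights after time $s$. Let $\mathcal V(\xi_s)$ be the set of values of these weights for which the path is at the head specified by $\xi_s$ at time $s$. Given $\xi_s$, the later weights have law $Q(\,\cdot\mid\mathcal V(\xi_s))$. The quantity
$$f_s=f(\xi_s)=Q(\mathcal V(\xi_s))$$
measures how well the position of the path can be predicted without the later weights. A variable with $L$ values has entropy at most $\ln L$, so
$$\ln f_s\le0,\qquad \mathbb E\ln f_s\ge-\ln L. \tag{10}$$

Let $r$ be a finitely supported, nonnegative integer function on the heads of $\gamma$, with sum $|r|$. We write $\omega+r$ for the configuration with weights $m+r$. Its levels are normalized to agree with those of $\omega$ before the first change.

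**Lemma 3.**

*(a) The configuration $\omega+r$ has the same critical path as $\omega$, and $h(v_1)$ increases by $|r|$.*

*(b) For every $s\le R$, the ratio $\rho_s=f_s(\omega+r)/f_s(\omega)$ is at least $1$. If $r$ is supported after $s$, the state $\xi_s$ is unchanged.*

*(c) Fix a state $\xi_s$ and an $r$ supported on its path up to time $s$. Then*
$$Q(\,\cdot\mid\mathcal V(\xi_s))\le\rho_s\,Q(\,\cdot\mid\mathcal V(\xi_s+r)), \tag{11}$$
*and $\mathbb E[\rho_{s'}\mid\xi_s]\le\rho_s$ for $s<s'\le R$.*

*Proof.* By induction in Eq. (9), the level of any head $v$ increases by at most the sum of $r$ up to time $s_v$, with equality on $\gamma$. The parent of a head of $\gamma$ thus gains at least as much as any competitor, and it remains the parent. This proves (a).

Only the part of $r$ up to time $s$ affects $\xi_s$. For that part, (a) gives $\mathcal V(\xi_s)\subset\mathcal V(\xi_s+r)$. This proves (b) and Eq. (11).

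An extension $\xi_{s'}$ of $\xi_s$ has conditional probability $q\,f(\xi_{s'})/f(\xi_s)$, where $q$ is the product probability of its weights in $(s,s']$. By the argument for (a), adding $r$ maps these extensions injectively to extensions of $\xi_s+r$ with the same $q$. Therefore
$$\mathbb E[\rho_{s'}\mid\xi_s]\le\sum_{\xi_{s'}}\frac{q\,f(\xi_{s'}+r)}{f(\xi_s)}\le\frac{f(\xi_s+r)}{f(\xi_s)}=\rho_s.\qquad∎$$

### C. Lifts and their scores

The levels must fluctuate if the path can be lengthened by a large amount without making the configuration too atypical. The following definition makes this quantitative.

Let $T\le R$ and $A$ be positive integers. A *lift* of size $A$ on $(0,T]$ is a probability law $\pi$ of a pair $(\omega,r)$ with these properties:

1. The function $r$ is supported on heads of $\gamma$ with times in $(0,T]$, and $|r|=A$.
2. Given $(\xi_T,r)$, the weights after time $T$ have law $Q(\,\cdot\mid\mathcal V(\xi_T))$.
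3. The tag satisfies $s_*\le2R+T$.

Property 2 at time $T$ implies the same property at every later time up to $R$. Property 3 leaves room to translate the lift in time.

Let $\alpha$ and $\beta$ be the laws of $\omega$ and $\omega'=\omega+r$. We require them to have densities with respect to $P$. Square brackets after a measure denote an integral, and $\mathcal D(\alpha|P)=\alpha[\ln(d\alpha/dP)]$ is the relative entropy. For a parameter $\kappa>0$, the *score* of the lift is
$$\mathcal S_T(\pi)=\ln A+\kappa\,\beta\Big[\max_{s=1,\dots,T}\ln f_s\Big]-\mathcal D(\alpha|P)-\mathcal D(\beta|P). \tag{12}$$
Let $\Theta(T)$ be the supremum of the score over all lifts on $(0,T]$, of all sizes.

**Lemma 4.** *Let $\ell_0=\lceil3\lambda R\rceil$. For every $T\le R$,*
$$\Theta(T)\le2\ln\Big[5+2\lambda\Big(2w+\max_{\ell\le\ell_0}\sigma_\ell+\sqrt{\ell_0/L}\Big)\Big]. \tag{13}$$

*Proof.* Put $X=h(v_1)-h(v_0)-\lambda s_*$. By Lemma 3(a), $X(\omega')=X(\omega)+A$. Hence
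$$\ln A\le\ln(1+|X(\omega)|)+\ln(1+|X(\omega')|).$$
We apply the entropy inequality $\alpha[F]\le\mathcal D(\alpha|P)+\ln\mathbb Ee^F$, and the same inequality for $\beta$. The second term of Eq. (12) is nonpositive, so $\Theta(T)\le2\ln\mathbb E(1+|X|)$.

The differences $h(v_1)-H_{k_*}(s_*)$ and $h(v_0)-H_{k_*}(0)$ count the repeats still to come in the current run. Each has mean at most $1$, because the next event on $U_{k_*}$ falls at a prescribed site with probability at most $1/2$. Lemma 1 now gives Eq. (13). ∎

Two lower bounds complete the argument. The first is proved in Appendix A.

**Lemma 5.** *Let $\theta=\lceil10\ln L\rceil$ and $T_0=2\theta(\theta+1)\le R$. There is an absolute constant $C_1$ such that, for $L$ larger than an absolute constant,*
$$\Theta(T_0)\ge-C_1\ln B-4\kappa\ln L. \tag{14}$$

The second is the main step. It is proved in Appendix B.

**Lemma 6.** *There are absolute constants $\epsilon_0,C_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$, $\kappa=C_0\epsilon^{3/2}$, $4T\le R$ and $\Theta(T)>-\infty$, then*
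$$\Theta(4T)\ge\Theta(T)+\epsilon. \tag{15}$$

The idea is to place a nearly optimal lift in one of four consecutive windows, chosen at random. If the four placements can be told apart, mixing them saves entropy. If they cannot, we ask whether the lift makes the later path easier to predict. If it does, the predictability must differ greatly between windows, and its maximum over the four windows increases. If it does not, the lift can be applied three times at almost no extra cost.

The use of a maximum to convert differences into growth goes back to Dekking and Host [15]. Here it gives $\kappa$ of order $\epsilon^{3/2}$, and the argument needs $\kappa\ll\epsilon$.

### D. Proof of the theorem

Take $\epsilon=(\ln B/\ln L)^{2/3}$ and $\kappa=C_0\epsilon^{3/2}$. Then $\kappa\ln L=C_0\ln B$ and $\epsilon\Lambda=\ln B$. Since $2\le B\le L^{1/C^3}$, a large choice of $C$ ensures that $\epsilon\le\epsilon_0$ and that $L$ is as large as Lemma 5 requires.

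By Eq. (5) there is an absolute constant $C_2$ with
$$2\ln[5+2\lambda(2w+2)]\le C_2\ln B.$$
Let $J$ be the least integer greater than $(C_1+4C_0+C_2)\Lambda$, and set $R=4^JT_0$. Lemma 5 and $J$ applications of Lemma 6 give
$$\Theta(R)\ge\epsilon J-(C_1+4C_0)\ln B>C_2\ln B. \tag{16}$$

We have $\ln(\lambda T_0)=O(\ln B)$ and $\ln B\le\Lambda$. So $\ell_0\le e^{C\Lambda}$ when $C$ is large enough, and the hypothesis on $B$ gives $e^{C\Lambda}\le L$. If $\sigma_\ell<1$ for every $\ell\le\ell_0$, Lemma 4 yields $\Theta(R)\le C_2\ln B$, contradicting Eq. (16). Thus $\sigma_\ell\ge1$ for some $\ell\le e^{C\Lambda}$. Equation (6) follows from $\sigma_\ell\le\ell\sigma(u)$. ∎

## IV. PERFORMANCE OF SYNCHRONIZED NETWORKS

For ideal PEs, the number of updates $p=Lu$ is the instantaneous speed-up. The theorem relates its fluctuations to the width in two directions.

**Corollary 1.** *Consider networks as in Sec. II.*

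*(a) If $N$, $\Delta$ and $w$ are at most $L^{o(1)}$ as $L\to\infty$, the standard deviation of $p$ is $L^{1-o(1)}$.*

*(b) If $\sigma(u)\le L^{-q}$ with $0<q\le1$, then*
$$N\Delta(w+\ln L)\ge L^{(q/C)^3}. \tag{17}$$

*Proof.* In (a) we have $\Lambda=o(\ln L)$ and $p\le L$. In (b), either $B>L^{1/C^3}$, or Eq. (6) gives $q\ln L\le C\Lambda$. Both cases imply Eq. (17). ∎

To apply the theorem to a given topology we need an upper bound on the width. Let $D$ be the diameter of the graph, and $\mu$ the smallest nonzero eigenvalue of its Laplacian. The use of a spectral gap to control the width was proposed, at the coarse-grained level, in Ref. [16]. For the exact dynamics it can be justified as follows.

**Proposition.** *In every network of Sec. II,*
$$w^2\le2N^2\min\{D^2,\ \Delta/\mu\}. \tag{18}$$

*Proof.* Let $j$ and $k$ be neighbors, and consider the pending event of $j$. Let $Y$ be the virtual time from this event to the next event on $k$ whose list contains $j$. The latter cannot have been executed yet, so $\tau_k-\tau_j\le Y$.

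The variable $Y$ is exponential with mean at most $N$, and is independent of the events up to the pending one. Those events determine the number of steps for which it is pending. Hence $\langle(\tau_k-\tau_j)_+^2\rangle\le2N^2$. Exchanging $j$ and $k$ gives $\langle(\tau_k-\tau_j)^2\rangle\le4N^2$.

The first bound follows from $w^2=(2L^2)^{-1}\sum_{j,k}\langle(\tau_j-\tau_k)^2\rangle$ and the triangle inequality along shortest paths. The second follows from
$$\mu\sum_k(\tau_k-\bar\tau)^2\le\sum_{\text{links }jk}(\tau_j-\tau_k)^2.\qquad∎$$

*Expanders.* Suppose that $N$ and $\Delta$ are bounded and that $\mu$ is bounded away from zero. By Eqs. (5) and (18) the algorithm is fully scalable. For large $L$ the theorem gives
$$\sigma(u)\ge\exp\big[-C'(\ln L)^{2/3}(\ln\ln L)^{1/3}\big], \tag{19}$$
where $C'$ does not depend on $L$.

*Small worlds and hypercubes.* Equation (19) holds whenever $N$, $\Delta$ and $D$ are bounded by a fixed power of $\ln L$. For bounded $N$ this includes the hypercube. It also includes the scheme of Ref. [5] when the random link is checked at every attempt. That network is a ring with a random perfect matching, and its diameter is $O(\ln L)$ with probability tending to one [17]. The bound holds for each such realization of the links separately.

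*Regular lattices.* Consider a periodic $d$-dimensional lattice of side $n\ge\max\{3,N,d\}$, so that $L=n^d$. Equation (18) gives $B\le n^7$, and hence $\Lambda\le2d^{-1/3}\ln L$. For $d\ge(2C)^3$ we obtain
$$\sigma(u)\ge L^{-2C/d^{1/3}}. \tag{20}$$
In every dimension $d>(4C)^3$ this exceeds $L^{-1/2}$ by a power of $L$.

The theorem also restricts the spatial correlations of the updates. Let $I_k(t)$ be the indicator that PE $k$ updates at step $t$.

**Corollary 2.** *Consider networks as in Sec. II with bounded $N$ and $\Delta$. Suppose that the steady-state covariance of $I_j$ and $I_k$ is at most $Ke^{-\operatorname{dist}(j,k)/\ell_c}$, where $K$ and $\ell_c$ do not depend on $L$. Then $w\ge L^c$ for some $c>0$ and all large $L$.*

*Proof.* At most $\Delta\sqrt L$ PEs lie within graph distance $\ln L/(2\ln\Delta)$ of a given PE. Therefore
$$\sigma(u)^2\le\Delta L^{-1/2}+KL^{-1/(2\ell_c\ln\Delta)},$$
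and Corollary 1(b) applies. ∎

In this sense, the updates in a fully scalable network with bounded $N$ and $\Delta$ have no finite correlation length.

## V. DISCUSSION

An update distribution obtained by neglecting correlations has a variance of order $L$. On the ring this agrees well with simulations [3,4]. On the synchronized networks of Sec. IV the true variance is $L^{2-o(1)}$. A delay on the critical path is not averaged over the PEs, because a narrow STH obliges nearly all of them to share it. The theorem shows that the total number of updates already fluctuates by at least $L$ within $L^{o(1)}$ steps.

This does not conflict with the observation [5,6] that the *mean* utilization becomes independent of the realization of the network. Nor does it exclude a slow decay of $\sigma(u)$ to zero. The constant $C$ supplied by the proof is very large, so the theorem makes no numerical prediction at the sizes simulated so far.

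We do not expect the bound to be sharp. The analogy with Refs. [12,13] suggests that $\sigma(u)$ decays as a power of $\ln L$ on random small-world networks. On a lattice with roughness exponent $\chi$, Kardar-Parisi-Zhang scaling [18] suggests a contribution $n^{2\chi-2}$ to $\sigma(u)$, which exceeds $n^{-d/2}$ once $d>4-4\chi$. Both estimates are heuristic.

The proof uses Poisson events and dependences that are attached to the events. It does not cover protocols in which a blocked PE draws a new site or a new set of neighbors at every attempt. Examples are the occasional polling of Ref. [5] and the rule of Ref. [4] for $N\ge2$, if the site is redrawn after a failed attempt. Moving-window constraints are not covered either. For the ring, the observed power-law width is consistent with Eq. (17), and the Gaussian law for the updates is neither proved nor contradicted here.

## VI. SUMMARY

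We derived a lower bound on the fluctuations of the utilization in terms of the width of the virtual time horizon. It holds for the conservative algorithm with Poisson events and fixed dependences, on every connected network for which $N\Delta(w+\ln L)$ is at most a small power of $L$.

For bounded degree and load per PE, a bounded width forces the speed-up to have standard deviation $L^{1-o(1)}$, while a standard deviation of order $\sqrt L$ forces the width to grow as a power of $L$. No choice of topology avoids both.

## APPENDIX A: CONSTRUCTION OF THE FIRST LIFT

We prove Lemma 5. Put $g_0=1/[20\theta(\Delta+1)^2]$. We claim that the following three statements hold with probability tending to one as $L\to\infty$, uniformly in the network.

*(i) Every PE has an event in each of the $2(\theta+1)$ consecutive intervals of length $\theta$ that make up $(0,T_0]$.*

The probability of failure is at most $2(\theta+1)Le^{-\theta}$.

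*(ii) Every head in $(0,T_0]$ has $m_v\le\theta$.*

A run continues with probability at most $1/2$ at each event, so the probability of failure is at most $LT_02^{-\theta}$.

*(iii) There is no sequence of events $e_0,\dots,e_\theta$, with $e_0$ in $(0,T_0]$, that has the following two properties for every $i<\theta$.* Write $k_i$ for the PE of $e_i$. The event $e_{i+1}$ lies on $U_{k_i}$ and follows $e_i$ within time $4\theta$. Some event on $U_{k_i}$ follows $e_i$ within time $g_0$.

Both properties are decided by the time of $e_{i+1}$. Given the history up to $e_i$, the expected number of admissible choices of $e_{i+1}$ is at most the expected product of the numbers of events on $U_{k_i}$ in the next $g_0$ and the next $4\theta$ units of time. This is at most
$$(\Delta+1)g_0\,[1+4\theta(\Delta+1)]\le\tfrac14 .$$
By the strong Markov property, the expected number of such sequences is at most $LT_04^{-\theta}$. This proves the claim.

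Suppose that (i)–(iii) hold. The first event on a PE after an event on one of its neighbors is a head. By (i), every PE therefore has a head in each of the $\theta+1$ consecutive blocks of length $2\theta$. Since $\gamma_s$ is the latest head on its PE, the path also has a head in each block. Its first $\theta+1$ heads in $(0,T_0]$ thus follow each other within time $4\theta$. By (iii), one of them has $g_v\ge g_0/N$.

Let $\mathcal E$ be the event that $s_*\le2R$, that $\gamma$ has a head in $(0,T_0]$ with $g_v\ge g_0/N$, and that the first such head has $m_v\le\theta$. This event is determined by $\xi_{T_0}$, and $P(\mathcal E)\ge1/4$ for large $L$. Draw $\omega$ from $P(\,\cdot\mid\mathcal E)$ and add $1$ to the weight of that first head. This is a lift of size $1$ on $(0,T_0]$.

The path and the $g_v$ are unchanged, so the modified head can be identified from $\omega'$. Lemma 2 then gives
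$$\frac{d\alpha}{dP}\le4,\qquad \frac{d\beta}{dP}(\omega')\le\frac{4(m_v+1)}{g_v}\le\frac{4(\theta+1)N}{g_0}.$$
The sum of the two relative entropies is therefore at most $C_1\ln B$. By Lemma 3(b) and Eq. (10),
$$\beta\Big[\max_{s=1,\dots,T_0}\ln f_s\Big]\ge\alpha[\ln f_{T_0}]\ge-4\ln L .$$
This proves Eq. (14). ∎

## APPENDIX B: GROWTH OF THE SCORE

We prove Lemma 6. Fix
$$\delta=10^{-6},\qquad c=\ln(1+\delta^2/2),\qquad C_0=10^4/(c\delta^2),$$
and take $\epsilon_0$ sufficiently small in terms of $\delta$. Distances between laws are in total variation.

Suppose that Eq. (15) fails. By Lemma 4, $\Theta(T)<\infty$. Choose a lift $\pi$ on $(0,T]$, of size $A$, with score $\mathcal S>\Theta(T)-\epsilon$. Then
$$\text{every lift on }(0,4T]\text{ has score at most }\mathcal S+2\epsilon. \tag{B1}$$

**Step 1: the four placements are nearly indistinguishable.** For $j=1,\dots,4$, let $\pi_j$ be the translate of $\pi$, including its tag, by $(j-1)T$. Let $\alpha_j$ and $\beta_j$ be the corresponding laws of $\omega$ and $\omega'$. By property 3 the translated tags lie in $[R,2R+4T]\subset[R,3R]$. Thus each $\pi_j$ is a lift on $(0,4T]$, and translation preserves both relative entropies. Put
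$$M_j=\max_{s=(j-1)T+1,\dots,jT}\ln f_s,\qquad M=\max_jM_j .$$

The average $\bar\pi$ of the $\pi_j$ is a lift, with laws $\bar\alpha$ and $\bar\beta$. The identity
$$\tfrac14\sum_j\mathcal D(\alpha_j|P)=\mathcal D(\bar\alpha|P)+\tfrac14\sum_j\mathcal D(\alpha_j|\bar\alpha),$$
together with its counterpart for $\beta$, gives
$$\mathcal S_{4T}(\bar\pi)=\mathcal S+\frac14\sum_j\Big\{\mathcal D(\alpha_j|\bar\alpha)+\mathcal D(\beta_j|\bar\beta)+\kappa\,\beta_j[M-M_j]\Big\}.$$
Every term in braces is nonnegative. By Eq. (B1), each of these relative entropies is at most $8\epsilon$, and
$$\sum_j\beta_j[M-M_j]\le8\epsilon/\kappa. \tag{B2}$$
Pinsker's inequality bounds the distance by $\sqrt{\mathcal D/2}$. So any two of the $\alpha_j$, and any two of the $\beta_j$, are within distance $4\sqrt\epsilon$.

From now on write $\xi=\xi_{3T}(\omega)$, $\xi'=\xi_{3T}(\omega')$ and $\rho=\rho_{3T}$. Under $\pi_4$ we have $\xi'=\xi$, by Lemma 3(b). Comparing $\alpha_2$ with $\alpha_4$, and $\beta_4$ with $\beta_2$, we find that
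$$\text{under }\pi_2,\text{ the laws of }\xi\text{ and }\xi'\text{ are within distance }8\sqrt\epsilon. \tag{B3}$$

**Step 2: the lift hardly changes the predictability.** We claim that
$$\pi_2(\rho>1+\delta)\le\delta. \tag{B4}$$
Suppose otherwise. By property 2 and Lemma 3, the process $\rho_s-1$, for $s=2T,\dots,3T$, is a nonnegative supermartingale under $\pi_2$, given $(\xi_{2T},r)$. By optional stopping, the probability that it is at most $\delta^2/2$ at some time and exceeds $\delta$ at the end is at most $\delta/2$. With probability at least $\delta/2$, therefore, $\ln\rho_s\ge c$ at all these times. On that event $M_3(\omega')\ge M_3(\omega)+c$.

Let $Y=M_3-M_1$, which is a function of $\xi$. Under $\pi_2$ the value of $M_1$ is unchanged. So $Y(\xi')\ge Y(\xi)$ always, and the increase is at least $c$ with probability at least $\delta/2$.

Put $y=c\delta/(128\sqrt\epsilon)\ge1$, and let $\psi$ be truncation to the interval $[-y-1,y+1]$. By Eq. (B3),
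$$c\Big(\frac\delta2-\beta_2(|Y|>y)\Big)\le\pi_2\big[\psi(Y(\xi'))-\psi(Y(\xi))\big]\le(2y+2)\,8\sqrt\epsilon\le\frac{c\delta}4 .$$
Hence $\beta_2(|Y|>y)\ge\delta/4$. By Step 1,
$$\beta_1(Y>y)+\beta_3(Y<-y)\ge\frac\delta4-8\sqrt\epsilon\ge\frac\delta8 .$$
Since $M-M_1\ge Y_+$ and $M-M_3\ge Y_-$, the left side of Eq. (B2) is at least
$$\frac{y\delta}8=\frac{c\delta^2}{1024\sqrt\epsilon}.$$
Its right side equals $c\delta^2/(1250\sqrt\epsilon)$. This contradiction proves Eq. (B4).

**Step 3: the score is spread evenly over the lift.** Let $a$ and $b$ be the densities of the laws of $\xi$ and $\xi'$ under $\pi_2$, relative to the law of $\xi_{3T}$ under $P$. By property 2, $d\alpha_2/dP=a$. Put $\tilde b=d\beta_2/dP$, so that $b=\mathbb E[\tilde b\mid\xi_{3T}]$. Define two functions of $(\xi,r)$:
$$V=\kappa M_2(\xi')-\ln a(\xi)-\ln b(\xi'),\qquad Z=\pi_2\Big[\ln\frac{\tilde b(\omega')}{b(\xi')}\,\Big|\,\xi,r\Big].$$
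Both are integrable, because the score is finite. The mean of $V-Z$ is $V_0=\mathcal S-\ln A$.

Let $\phi(\xi,r)$ satisfy $|\phi|\le1$ and $\pi_2[\phi]=0$. Then $(1+\sqrt\epsilon\,\phi)\pi_2$ is a lift on $(0,4T]$. Its two laws have densities within $\sqrt\epsilon$ of $1$ with respect to $\alpha_2$ and $\beta_2$. Their entropies relative to $\alpha_2$ and $\beta_2$ are thus at most $\epsilon$. Since $M\ge M_2$, its score is at least
$$\mathcal S+\sqrt\epsilon\,\pi_2[\phi\,(V-Z)]-2\epsilon.$$
By Eq. (B1), $\pi_2[\phi\,(V-Z)]\le4\sqrt\epsilon$. Choose for $2\phi$ the sign of $V-Z-V_0$, minus its mean. This gives
$$\pi_2\big[|V-Z-V_0|\big]\le8\sqrt\epsilon. \tag{B5}$$

Next we show that $Z$ is usually small. By Eq. (11), the conditional law of $\omega'$ given $(\xi,r)$ is at most $\rho$ times $P(\,\cdot\mid\xi')$. Jensen's inequality gives $Z\le\ln\rho$. The distance between these two conditional laws is at most $\min\{1,\rho-1\}$. By Eq. (B4), $\beta_2$ is therefore within distance $2\delta$ of the law with density $b$. It follows that
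$$\pi_2[Z_-]\le\mathbb E\big[\tilde b\,\ln_+(b/\tilde b)\big]\le\mathbb E(b-\tilde b)_+\le2\delta. \tag{B6}$$

Call a pair $(\xi,r)$ *regular* if
$$\rho\le1+\delta,\qquad |V-V_0|\le2\sqrt\delta,\qquad \Big|\ln\frac{a(\xi')}{b(\xi')}\Big|\le\delta .$$
Where the last condition fails, $|a-b|\ge\delta b/2$. By Eqs. (B3)–(B6) and Markov's inequality, the probability of an irregular pair is at most
$$\delta+2\sqrt\delta+8\sqrt{\epsilon/\delta}+32\sqrt\epsilon/\delta\le4\sqrt\delta .$$

**Step 4: the lift can be applied three times.** By Eq. (B3), we can couple three pairs $(\xi^{(i)},r^{(i)})$, each distributed as $(\xi,r)$ under $\pi_2$, so that each of the equalities
$$\xi^{(2)}=\xi^{(1)}+r^{(1)},\qquad \xi^{(3)}=\xi^{(2)}+r^{(2)}$$
fails with probability at most $8\sqrt\epsilon$. Put $\xi^{(4)}=\xi^{(3)}+r^{(3)}$. Let $\mathcal E$ be the event that both equalities hold and all three pairs are regular. Its probability is at least $0.98$.

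Condition on $\mathcal E$. Take the state $\xi^{(1)}$ with the addition $r^{(1)}+r^{(2)}+r^{(3)}$, and draw the weights after time $3T$ from $Q(\,\cdot\mid\mathcal V(\xi^{(1)}))$. All four states have the same heads, tag and path. We have thus defined a lift $\hat\pi$ of size $3A$ on $(0,4T]$.

Under $\hat\pi$, the law of $\omega$ has density at most $a/0.98$ with respect to $P$. Since $f(\xi^{(4)})/f(\xi^{(1)})\le(1+\delta)^3$, Eq. (11) shows that the law of $\omega'$ has density at most $(1+\delta)^3b/0.98$. Therefore
$$\mathcal S_{4T}(\hat\pi)\ge\ln(3A)+\mathbb E[W\mid\mathcal E]+2\ln0.98-3\delta, \tag{B7}$$
where
$$W=\kappa M_2(\xi^{(4)})-\ln a(\xi^{(1)})-\ln b(\xi^{(4)}).$$

Let $V^{(i)}$ be the value of $V$ for the $i$th pair. On $\mathcal E$ we have the identity
$$W=V^{(1)}-V^{(2)}+V^{(3)}+\kappa\big[M_2(\xi^{(3)})-M_2(\xi^{(2)})\big]-\ln\frac{a(\xi^{(2)})}{b(\xi^{(2)})}+\ln\frac{a(\xi^{(3)})}{b(\xi^{(3)})}.$$
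The term in square brackets is nonnegative by Lemma 3(b). Regularity then gives $W\ge V_0-6\sqrt\delta-2\delta$. Substituting in Eq. (B7), we obtain
$$\mathcal S_{4T}(\hat\pi)\ge\mathcal S+\ln3+2\ln0.98-6\sqrt\delta-5\delta>\mathcal S+1 .$$
This contradicts Eq. (B1) and proves Lemma 6. ∎
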